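# Melting thresholds of frozen-in states in synchronous Hebbian networks at small load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much crosstalk is needed to melt a frozen-in state of Little's model with self-interaction $J_0$. The network starts from a random state of fixed overlap $0<m_0<1$ with a pattern, and the load $\alpha$ is taken small after the number of neurons has gone to infinity. At zero temperature, frozen-in fixed points and period-two cycles survive for all time once $|J_0|-m_0$ exceeds a threshold of order $\sqrt{\alpha\ln(1/\alpha)}$. This disproves a suggestion of Metz and Theumann. The thresholds for the two signs of $J_0$ differ, and we find the square of each up to $o(\alpha)$. A fixed point that melts goes on to retrieval within $\log^*(1/\alpha)+O(1)$ steps, whereas a cycle breaks up within three steps. For positive $J_0$ and very low temperature, the same threshold fixes the activation barrier for leaving the frozen-in state.

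## 1. Introduction

In a network with synchronous updating, such as Little's model [1], the coupling $J_0$ of a neuron to itself has a strong effect on the dynamics [2]. At zero temperature $T$ and zero load $\alpha$, an initial state of overlap $m_0$ with a stored pattern is frozen in whenever $|J_0|>m_0$. It is a fixed point for positive $J_0$. For negative $J_0$ it lies on a cycle in which every neuron changes sign at every step.

Metz and Theumann [3] studied these states numerically by the generating functional method and found that thermal noise destroys them. At $T=0$ and $\alpha>0$ they could follow only short runs. These suggested that any positive load also destroys the frozen-in states, leaving retrieval or paramagnetic states, so that period-two cycles would occupy no finite region of the phase diagram.

Self-interactions, and the equivalent hysteretic neurons, have also been studied by statistical and numerical methods in [4–7]. The classical rigorous results on the dynamics at extensive load [8, 9] concern error correction without self-interaction. As far as we know, the amount of crosstalk needed to melt a frozen-in state has not been asked for. It cannot be read off from a fixed number of time steps, since survival is a statement about all times.

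We answer this question at small load. Put $L=\ln(1/\alpha)$ and $\delta=|J_0|-m_0\ge0$. At $T=0$, for fixed $0<m_0<1$ and $\alpha\to0$, the boundary between survival and melting lies at

$$
\delta^2=\alpha\ln\frac{e^2(1-m_0)^2L^2}{2\pi\alpha}+o(\alpha)\quad(J_0>0),\qquad
\delta^2=\alpha\ln\frac{(1+m_0)^2}{8\pi\alpha}+o(\alpha)\quad(J_0<0). \tag{1}
$$

In particular, for every fixed $|J_0|>m_0$ the frozen-in state survives at all sufficiently small loads.

The mechanism is a feedback in the crosstalk. The first neurons to flip lie in the far tail of the quenched noise. A fraction $n$ of them moves the signal by $2n$, but it moves the fields of the next neurons in that tail by about $2nL$. For $J_0>0$ this feedback is positive and starts an avalanche. For $J_0<0$ it is negative, and the cycle breaks only when the feedback overshoots.

Amplification of crosstalk is familiar from statistical neurodynamics [10], and avalanche thresholds given by a tangency are familiar from mean-field hysteresis [11]. Estimates that are uniform over small sets of neurons go back to [8, 9]. The additional tool here is a bound, with the sharp constant, on the fields along an arbitrary sequence of flips.

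Section 2 defines the model and collects the properties of the patterns that we need. Section 3 develops the pathwise estimates. Section 4 states and proves the results for fixed points, for cycles and at positive temperature, and Section 5 discusses them.

## 2. The model and the statistics of the patterns

There are $N$ neurons $\sigma_i=\pm1$ and $p=\lfloor\alpha N\rfloor$ patterns with independent uniform entries $\xi_i^\mu=\pm1$. The couplings are $J_{ij}=N^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu$ for $i\ne j$, and $J_{ii}=J_0$. Given $\sigma(t)$, the $\sigma_i(t+1)$ are independent with means $\tanh[\beta\sum_jJ_{ij}\sigma_j(t)]$, where $\beta=1/T$. At $T=0$ each neuron takes the sign of its field, with ties broken arbitrarily.

The variables $\xi_i^1\sigma_i(0)$ are independent of each other and of the patterns, with fixed mean $m_0\in(0,1)$. The overlap is $m(t)=N^{-1}\sum_i\xi_i^1\sigma_i(t)$.

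We treat both signs of $J_0$ together. Put

$$
\chi=\operatorname{sgn}J_0,\qquad \tau_i(t)=\chi^t\xi_i^1\sigma_i(t),\qquad \eta_i=(\xi_i^1\xi_i^\mu)_{\mu=2}^p ,
$$

so that a frozen-in state is one in which $\tau$ is constant. A *flip* always means a change of some $\tau_i$. Let $W_{ij}=\xi_i^1J_{ij}\xi_j^1$ for $i\neq j$, let $W_{ii}=0$, and define

$$
M=\frac1N\sum_i\tau_i,\qquad v=\frac1N\sum_i\tau_i\eta_i,\qquad f_i=(W\tau)_i=M+\eta_i\cdot v-\frac pN\tau_i . \tag{2}
$$

Then $m(t)=\chi^tM(t)$. The *drive* on site $i$ is $d_i=-\chi\tau_if_i$, and the site flips with probability

$$
\big[1+e^{2\beta(|J_0|-d_i)}\big]^{-1}. \tag{3}
$$

At $T=0$, therefore, $\tau_i$ becomes $\chi$ if $f_i>|J_0|$, becomes $-\chi$ if $f_i<-|J_0|$, and is unchanged in between.

A site is *exposed* if $\tau_i(0)=-\chi$, which has probability $\omega=(1-\chi m_0)/2$. The *density* of a set of sites is its size divided by $N$. We write $\varphi$, $\Phi$ and $Q=1-\Phi$ for the standard normal density, distribution function and tail. Positive constants $c,C$ do not depend on $\alpha$ or $N$. Finally, set

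$$
w=v(0)/\sqrt\alpha,\qquad z_i=\eta_i\cdot w,\qquad \ell(n)=\sqrt{2\ln(1/n)},
$$

$$
\psi(n)=n\sqrt{2\ln(2e/n)}+2\sqrt{\alpha n},\qquad \rho(n)=n\ln(e/n)+\sqrt{\alpha n\ln(e/n)} .
$$

**Lemma 1.** *For small $\alpha$, the following hold with probability tending to one as $N\to\infty$.*

- (P1) $|M(0)-m_0|\le\alpha$, $\;\big||w|-1\big|\le\alpha^2$, $\;\|w\|_\infty\le\alpha^2$ *and* $|N^{-1}\sum_i\eta_i|\le2\sqrt\alpha$.
- (P2) *If $a\in\{0,\pm1\}^N$ has support of density at most $n$, then $|N^{-1}\sum_ia_i\eta_i|\le\psi(n)$.*
- (P3) *The restriction of $W$ to any set of density at most $n$ has operator norm at most $C\rho(n)$.*
- (P4) *Consider any condition that prescribes $\tau_i(0)$ and requires $\eta_i$ to lie in an intersection of two half-spaces. Its probability $P$ and the density $P_N$ of sites satisfying it obey $|\sqrt{P_N}-\sqrt P|\le C\sqrt{\alpha L}$.*

*Proof.* (P1) follows from the law of large numbers and Hoeffding's inequality.

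For (P2), let $a$ have $k$ non-zero entries and put $X=k^{-1/2}\sum a_i\eta_i$. Then $\mathsf Ee^{D\cdot X}\le e^{|D|^2/2}$ for all $D$. This implies $\mathsf P(|X|>\sqrt p+\sqrt{2y})\le e^{-y}$ [12]. Take $y=k\ln(2eN/k)+p/2$, and sum over $k$ and over the at most $(2eN/k)^k$ choices of $a$.

For (P3), the sub-Gaussian covariance estimate [13, Theorem 4.6.1] bounds the norm on a given set of $k$ sites by $C[\sqrt{p(k+y)}+k+y]/N$, except with probability $2e^{-y}$. Take $y=3k\ln(eN/k)$ and sum over the sets.

For (P4), we use the Vapnik–Chervonenkis relative deviation inequalities [14, Theorem 5.1]. Except with probability $2\epsilon$, they bound both $(P-P_N)/\sqrt P$ and $(P_N-P)/\sqrt{P_N}$, uniformly over the class, by $2\{[\ln\mathcal S(2N)+\ln(4/\epsilon)]/N\}^{1/2}$. Here $\mathcal S$ is the growth function. Sauer's lemma gives $\ln\mathcal S(2N)\le CpL$, and we take $\epsilon=1/N$. ∎

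From now on we assume (P1)–(P4) and $N\ge\alpha^{-3}$. All zero-temperature arguments are then deterministic. Asymptotic notation refers to an arbitrary sequence of such systems, paths and times with $\alpha\to0$, and for vectors it refers to the Euclidean norm. Since the sequence is arbitrary, the estimates are uniform and we may pass to subsequences.

Hoeffding's inequality and (P4) give, for every vector $D$ and every $y>0$,

$$
\text{density}\{i:|\eta_i\cdot D|>y|D|\}\le C(e^{-y^2/2}+\alpha L). \tag{4}
$$

The Berry–Esseen theorem, (P1) and (P4) give, whenever $Q(b)\ge\alpha^{0.9}$,

$$
\text{density}\{i\text{ exposed}:\pm z_i>b\}=(1+o(1))\,\omega Q(b). \tag{5}
$$

The initial fields are $f_i(0)=m_0+\sqrt\alpha\,z_i+O(\alpha)$. The error term is too small to affect (5).

We also need that, for fixed $b$,

$$
\frac1N\sum_i\eta_i\,\mathbf 1\{\tau_i(0)=\pm1,\ z_i>b\}=\frac{1\pm m_0}2\,\varphi(b)\,w+o(1). \tag{6}
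$$

To prove this, project on a unit vector $D$ and integrate (P4) over the levels of $\eta\cdot D$ in $[-R,R]$. The part with $|\eta_i\cdot D|>R$ is uniformly small for large $R$, by (4) and (P2). So the sum may be replaced by an expectation over a fresh $\eta$. By Bessel's inequality, we may replace the indicator of $\eta\cdot w>b$ by a smooth step $G(\eta\cdot w)$ that is close to it in mean square. Taylor's formula then gives $\mathsf E[\eta^\mu G(\eta\cdot w)]=w_\mu\mathsf EG'(\eta\cdot w)+O(w_\mu^2)$. Now (6) follows from (P1) and the central limit theorem.

## 3. Pathwise procedure

A *path* is any sequence of configurations. We write $n_tN$ for its number of flips up to time $t$, counted with repetition. The drive of a flip is evaluated just before the step in which it occurs.

Given $K$, a flip is *weak* if its drive $d$ is less than $K$. A path is *$K$-admissible* if

$$
\sum_{\text{weak flips}}(1+K-d)\le\alpha^2N. \tag{7}
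$$

The zero-temperature dynamics is $K$-admissible for every $K\le|J_0|$. We list the flips of a path chronologically, in any order within a step. The first estimate uses dyadic chaining of the Rademacher–Menshov type.

**Lemma 2.** *Apply a list of at most $nN$ flips, $n\le1/4$, to any configuration, and let $\gamma\ge C\rho(n)$. For each site $i$, choose any number of non-overlapping stretches of the list, over each of which $f_i$ changes by at least $\gamma$ in absolute value. Then the total number of chosen stretches is at most $CNn\rho(n)^2/\gamma^2$.*

*Proof.* Divide the list dyadically, so that a block $I$ of level $l\ge0$ contains $|I|\le2^{1-l}nN$ flips. Call $i$ bad for $I$ if $f_i$ changes over $I$ by at least $\gamma_l=2^{-l/8}\gamma/25$.

Let $E$ be a set of at most $|I|$ bad sites. Apply (P3) to the union of $E$ and the sites flipped in $I$. Since $\rho(2^{2-l}n)\le C2^{-l/4}\rho(n)$, we get

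$$
\gamma_l\sqrt{|E|}\le C2^{-l/4}\rho(n)\sqrt{|I|},\qquad\text{so}\qquad |E|\le C2^{-l/4}|I|\,\rho(n)^2/\gamma^2 .
$$

The last bound is less than $|I|$ by the assumption on $\gamma$. Hence there cannot be $|I|$ bad sites, and the bound applies to the set of all of them. Summing over blocks and levels gives at most $CNn\rho(n)^2/\gamma^2$ bad pairs $(i,I)$.

Each stretch is a disjoint union of at most two blocks per level, and $2\sum_l\gamma_l<\gamma$. So each chosen stretch contains a block that is bad for its site. Non-overlapping stretches use different blocks. ∎

Fix a sufficiently small constant $\bar n=\bar n(m_0)\le\omega/4$.

**Lemma 3.** *Consider a $K$-admissible path with $K\ge m_0$, started from any configuration, and suppose that $n_t\le n\le\bar n$.*

1. *At most $C(n\rho(n)^2+\alpha L)N$ flips up to time $t+1$ are weak or occur at a site that has flipped before. If the path starts from $\tau(0)$, the same bound holds for the flips of unexposed sites.*
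2. *Suppose that $\sqrt\alpha L^{-3}\le n\le\sqrt\alpha L^3$. Then, outside a set of density $o(n)$, every field stays within $(2+o(1))nL$ of its starting value up to time $t$. Hence all but $o(n)N$ of the flips up to time $t+1$ are first flips of sites with starting drive at least $K-(2+o(1))nL$.*

*Proof.* There are at most $\alpha^2N$ weak flips. Between two consecutive flips of a site, neither of them weak, its field changes by at least $2K$. If the path starts from $\tau(0)$, an unexposed site with $f_i(0)\ge0$ needs a field change of at least $K$ before a first flip that is not weak. The sites with $f_i(0)<0$ have density $O(\alpha L)$ by (4). Part 1 follows from Lemma 2 with $\gamma=m_0$.

For part 2, cut the list into at most $\lceil L\rceil$ pieces of at most $2nN/L$ flips. At each cut, (P2) shows that $v$ has moved by at most $2\psi(n)=(2+o(1))n\sqrt L$, while $M$ has moved by at most $2n$. Apply (4) with $y^2=L+12\ln L$. Outside a set of density $O(\sqrt\alpha L^{-5})$, the fields at all cuts have moved by at most $(2+o(1))nL$.

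Within each piece, apply Lemma 2 with $\gamma=n\sqrt L$. Since $\rho(2n/L)\le Cn$, the sites whose field moves by more than $\gamma$ inside some piece have density $O(n/L)$. This proves the first assertion of part 2, and part 1 gives the second. ∎

Induction on $t$ turns part 2 into a statement about all times.

**Trapping criterion.** *Fix $c>0$ and let $\sqrt\alpha L^{-3}\le n\le\sqrt\alpha L^3$ and $K\geq m_0$. Suppose that at most $(1-c)nN$ sites have starting drive at least $K-(2+c)nL$. Then, for small $\alpha$, every $K$-admissible path makes at most $nN$ flips in total.*

To prove melting we must also follow the direction of $v$. Call a configuration *$\pm$aligned of size $n$* if

- it differs from $\tau(0)$ on a set of density $n$, with $\alpha^{0.6}\le n=o(1)$, and
- all but $o(n)N$ sites of this set are exposed and satisfy $\pm z_i\ge(1-o(1))\ell(n)$.

**Lemma 4.** *Such a configuration has*

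$$
M=m_0+\chi(2+o(1))n,\qquad v=\sqrt\alpha\,w\pm2\chi\,n\ell(n)\,(w+o(1)). \tag{8}
$$

*Proof.* The first formula is immediate. By (P2), the exceptional sites contribute $o(n\ell(n))$ to $v-v(0)$. The other sites contribute a vector of norm at most $2\psi(n)=(2+o(1))n\ell(n)$. Its projection on $\pm\chi w$ is at least $(2-o(1))n\ell(n)$, which forces the second formula. ∎

**Lemma 5.** *Let $T=0$ and $0\le\delta\le(1+o(1))\sqrt{\alpha L}$. Suppose that $v(t)=\pm s(w+o(1))$ with $\sqrt\alpha\le s=o(1)$, and that $\tau(t)$ differs from $\tau(0)$ on a set of density $o(s)$. Put $b=\delta/s$.*

1. *If $b\to b_0<\infty$, then up to $o(N)$ sites $\tau(t+1)$ is obtained from $\tau(0)$ by flipping the exposed sites with $\pm z_i>b_0$.*
2. *If $b\to\infty$, the exposed sites with $f_i(t)\ge|J_0|$ and $\tau_i(t+1)=\chi$ have density $n'=e^{-(1+o(1))b^2/2}$. If also $n'\gg\delta$, then $\tau(t+1)$ is $\pm$aligned of size $(1+o(1))n'$.*

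*Proof.* By (4), the sites with $f_i\le-|J_0|$ have density $O(\alpha L)$. For some vector $D=o(1)$,

$$
(f_i-|J_0|)/s=\pm z_i-b+\eta_i\cdot D+o(1).
$$

For part 1, use (5) together with (4), letting $y\to\infty$ slowly.

For part 2, take $y=2b$ in (4). Then $\eta_i\cdot D=o(b)$ outside a set of density $O(e^{-2b^2}+\alpha L)$. This is negligible compared with $e^{-(1+o(1))b^2/2}$, because $b\le(1+o(1))\sqrt L$. The formula for $n'$ follows from (5), and almost all of these sites have $\pm z_i\ge(1-o(1))b$. The sites flipped earlier have density $o(s)=o(\delta)$, so they are negligible when $n'\gg\delta$. ∎

## 4. Results

We parametrize the two critical windows by $\lambda,g>0$:

$$
K_+(\lambda)=m_0+\Big[\alpha\ln\frac{(1-m_0)^2L^2}{2\pi\lambda^2\alpha}\Big]^{1/2},\qquad
K_-(g)=m_0+\Big[\alpha\ln\frac{(1+m_0)^2}{2\pi g^2\alpha}\Big]^{1/2}.
$$

Both functions are decreasing, and (1) corresponds to $\lambda=1/e$ and $g=2$.

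In each theorem, $m_0$ and the parameters $\lambda,g,\epsilon$ are fixed and $\alpha$ is sufficiently small. The conclusions hold with probability tending to one as $N\to\infty$. At $T=0$ they hold for all times simultaneously. We write $\log^*y$ for the number of iterated logarithms needed to bring $y$ below one.

Put

$$
n_*=\frac{\sqrt\alpha}{2L^{3/2}},\qquad u_t=\frac{n_t}{n_*}.
$$

A field shift of $2n_tL$ then corresponds to a shift of $u_t/\sqrt L$ in $z$. With $x=(K_\pm-m_0)/\sqrt\alpha$, the normal tail asymptotics give

$$
\omega Q(x)\sim\lambda n_*\quad(\chi=1),\qquad \omega Q(x)\sim\tfrac12g\sqrt{\alpha/L}\quad(\chi=-1). \tag{9}
$$

For any $x\sim\sqrt L$ and $|a|\le2$, they also give

$$
Q(x-a)=Q(x)\exp[(1+o(1))\,a\sqrt L]. \tag{10}
$$

### Frozen-in fixed points

**Theorem 1.** *Let $T=0$ and $J_0>0$.*

*(a) If $\lambda<1/e$ and $J_0\ge K_+(\lambda)$, the network reaches a fixed point after at most $n_*N$ flips in total. For $J_0=K_+(\lambda)$,*

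$$
m(\infty)=m_0+(u+o(1))\sqrt\alpha\,L^{-3/2},
$$

*where $u$ is the smaller root of $u=\lambda e^u$.*

*(b) If $\lambda>1/e$ and $m_0\le J_0\le K_+(\lambda)$, then $m(t)\ge1-\epsilon$ for all $t\ge\log^*(1/\alpha)+C$, where $C=C(m_0,\lambda,\epsilon)$. For $J_0=K_+(\lambda)$ this time is sharp: $m(t)=m_0+o(1)$ for $t\le\log^*(1/\alpha)-C$.*

The proof rests on the fact that the field shift allowed by Lemma 3 is actually attained.

**Lemma 6.** *Let $\chi=1$.*

1. *Consider a $K$-admissible path from $\tau(0)$ with $K-m_0\sim\sqrt{\alpha L}$. If $1/L\le u_t\le\sqrt L$, then $\tau(t)$ and $\tau(t+1)$ are $+$aligned, of sizes $(1+o(1))n_t$ and $(1+o(1))n_{t+1}$.*
2. *In a $+$aligned configuration of size $un_*$, with $c/L\le u\le L^3$, the exposed sites with $f_i>K_+(\lambda)$ have density at least*
$$(\lambda-o(1))\,n_*\exp[(1-o(1))\min(u,\sqrt L)].$$

*Proof.* In part 1 we have $2n_tL\le\sqrt\alpha$. By Lemma 3, all but $o(n_t)N$ flips are therefore first flips of exposed sites with $z_i\ge(1-o(1))\sqrt L$. This gives the alignment.

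For part 2, write $n=un_*$. By (8), and by (4) with $y^2=2L$,

$$
f_i=m_0+(\sqrt\alpha+2n\sqrt L)z_i+o(nL)
$$

outside a set of density $O(\alpha L)$. Let $x$ correspond to $K_+(\lambda)$. For $z_i\ge x-1$, the right side is at least $m_0+\sqrt\alpha\,[z_i+(1-o(1))u/\sqrt L]$. Now apply (5), (9) and (10). ∎

*Proof of Theorem 1(a).* The dynamics is $K_+(\lambda)$-admissible. By (4), (5), (9) and (10), the sites with initial drive at least $K_+(\lambda)-(2+c)n_*L$ have density $(\lambda e^{1+c/2}+o(1))n_*$. For small $c$ this is less than $(1-c)n_*$. The trapping criterion gives $u_t\le1$ for all $t$.

Now let $J_0=K_+(\lambda)$, for any $\lambda>0$. Lemma 3 bounds $u_{t+1}$ from above. Lemma 6 bounds it from below, because every exposed site with $f_i(t)>J_0$ has flipped by time $t+1$. The two bounds agree:

$$
u_0=0,\qquad u_{t+1}=(\lambda+o(1))\exp[(1+o(1))u_t]\quad\text{while }u_t\le\sqrt L. \tag{11}
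$$

For $\lambda<1/e$, the final value satisfies $u_\infty\le1$ and $u_\infty=\lambda e^{u_\infty}+o(1)$. Equation (8) then gives $m(\infty)$. ∎

*Proof of Theorem 1(b).* The lower bound on the time follows from (11). For the upper bound we follow three stages.

**The avalanche.** We claim that Lemma 5(1) applies, with sign $+$, at some time $t_0\le\log^*(1/\alpha)+O(1)$.

If $x=\delta/\sqrt\alpha$ is bounded, take $t_0=0$. Otherwise we may assume $x\to\infty$. Then $\tau(1)$ is $+$aligned by (5), and $u_1\ge\lambda-o(1)$.

Let $t_1$ be the first time with $u_t>\sqrt L$. If $t_1>1$, then $x\sim\sqrt L$, and Lemma 6 gives the lower bound in (11) for $t<t_1$. Since $\lambda e^u\ge(e\lambda)u$ and $e\lambda>1$, the sequence $u_t$ exceeds any given constant after boundedly many steps. It then grows as a tower of exponentials, so $t_1\le\log^*(1/\alpha)+O(1)$.

In either case $\tau(t_1)$ is $+$aligned of size $n\ge(1-o(1))\sqrt L\,n_*$. Lemma 5 applies with $s=\sqrt\alpha+2n\ell(n)$. If $b=\delta/s$ is bounded, take $t_0=t_1$.

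If $b\to\infty$, then $n\le\delta$, and Lemma 6(2) gives $n'\ge n_*e^{\sqrt L/2}\gg\delta$. By Lemma 5(2), $\tau(t_1+1)$ is $+$aligned, and its value of $b$ tends to zero. Take $t_0=t_1+1$.

**The macroscopic stage.** For $r\le q\le\infty$, say that a configuration has *profile* $(r,q)$ if, up to $o(N)$ sites,

$$
\tau_i=1\ \text{ for }z_i>-r,\qquad \tau_i=-1\ \text{ for }z_i<-q,\qquad \tau_i=\tau_i(0)\ \text{ in between.}
$$

Put $\kappa=2m_0/(1-m_0)$. By (P4) and (6), such a configuration has $M=m_0+(1-m_0)A+o(1)$ and $v=(1-m_0)Bw+o(1)$, where

$$
A=\Phi(r)-(1+\kappa)Q(q),\qquad B=\varphi(r)+(1+\kappa)\varphi(q).
$$

Since $J_0\to m_0$, equation (4) shows that the next step sets $\tau_i=1$ for $z_i>-A/B$ and $\tau_i=-1$ for $z_i<-(A+\kappa)/B$, up to $o(N)$ sites. Provided that $A/B\ge r$, the new profile is

$$
r'=A/B,\qquad q'=\min\{(A+\kappa)/B,\ \max(q,r')\}. \tag{12}
$$

The profile at time $t_0+1$ is $(-b_0,\infty)$, with $b_0\ge0$. One step later it is

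$$
r_1=Q(b_0)/\varphi(b_0),\qquad q_1=r_1+\kappa/\varphi(b_0).
$$

We must show that the orbit is not pinned in a mixture of pattern and crosstalk, that is, that $r$ increases to infinity.

*Case $\kappa\ge1/2$.* The function $Q(b)+\kappa-(1+2\kappa)\varphi(b)$ increases with $\kappa$. At $\kappa=1/2$ its minimum is at $b=1/2$ and exceeds $0.1$. Hence $q_1\ge1+2\kappa$.

Whenever $r\ge0$ and $q\ge1+2\kappa$, monotonicity and the values at $\kappa=1/2$, $q=2$ give

$$
(1+\kappa)Q(q)<0.0342,\qquad(1+\kappa)\varphi(q)<0.081,\qquad(1+\kappa)q\varphi(q)<0.162 .
$$

Thus $A>0.4658$ and $B<0.48$, which implies $q'\ge1+2\kappa$. Using $\Phi(r)-r\varphi(r)\ge1/2$ and $r\le q$, we also get $A-rB>0.3$. So $r$ increases by at least $0.6$ at every step.

*Case $\kappa<1/2$, that is, $m_0<1/5$.* Let $F(r)=\int_0^r2y^2\varphi(y)\,dy$ and define $r_c$ by $F(r_c)=m_0$. Then $r_c<1.01$, because $F(1.01)>0.2$. For $q\ge r\ge0$,

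$$
A-rB\ge\frac{F(r)-m_0}{1-m_0},\qquad B\le1 .
$$

So $r$ increases to infinity once it exceeds $r_c$. It remains to show that $r_1\le r_c$ implies $r_2>r_c$.

Set $V(y)=Q(y)+r_c\varphi(y)$. This function decreases on $[0,\infty)$, is convex on $[r_c,\infty)$, and satisfies $V(r_c)=1/(2+\kappa)>0.4$. The inequality $r_2>r_c$ is equivalent to

$$
V(r_1)+(1+\kappa)V(q_1)<1. \tag{13}
$$

The standard bound $Q(b)/\varphi(b)\ge2/(b+\sqrt{b^2+4})$ gives $b_0\ge1/r_1-r_1$. On $(0,1]$, the function $r^3/\varphi(1/r-r)$ is smallest where $r^4+3r^2=1$, and there it exceeds $0.93$. Hence $\varphi(b_0)\le r_1^3/0.93$, and this also holds trivially for $r_1>1$.

Since $F(r)/r^3$ decreases, $\kappa\ge2m_0\ge0.388\,r_c^3$. Writing $r_1=(1-y)r_c$, we obtain

$$
q_1\ge r_1+0.36\,(1-y)^{-3}.
$$

If $y\ge0.45$, then $q_1>2.16$. The left side of (13) is then at most $V(0)+1.5\,V(2.16)<0.903+0.083<1$.

If $y\le0.45$, the bound $y(1-y)^3\le27/256$ gives $q_1>r_c+2.4y$. We have $|V'|\le0.54$ on $[0,\infty)$, and $V(r_c+1.08)\le Q(1.08)<0.141$. Using convexity for the second estimate,

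$$
V(r_1)-V(r_c)\le0.55\,y,\qquad V(r_c)-V(q_1)>\frac{y}{0.45}(0.4-0.141)\ge0.57\,y .
$$

Together with $(2+\kappa)V(r_c)=1$, these prove (13).

**Permanence of retrieval.** Fix a small $n\le\epsilon/2$. Since $r\to\infty$, the density of negative sites falls below $n$ after boundedly many further steps.

In any configuration with this property, $M\ge1-2n$ and $|v|\le2\sqrt\alpha+2\psi(n)$. A site can be negative at the next step only if $\eta_i\cdot v\le-(1-m_0)/2$. By (4), such sites have density at most

$$
C\exp\big[-c/(n^2\ln(1/n))\big]+C\alpha L\le n .
$$

So the property persists for ever.

Every sequence of systems thus has a subsequence along which the retrieval time exceeds $\log^*(1/\alpha)$ by a bounded amount. This gives a uniform constant $C$. ∎

### Frozen-in cycles

Define

$$
b_2=\sqrt{\pi/2},\qquad b_1=\frac{3m_0-1}{1+m_0}\,b_2,\qquad a(m_0)=2Q(b_1)-(1+m_0)Q(b_2)-\frac{1-m_0}2 .
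$$

**Theorem 2.** *Let $T=0$ and $J_0<0$.*

*(a) If $g<2$ and $|J_0|\ge K_-(g)$, then $|m(t)-(-1)^tm_0|\le2\sqrt{\alpha/L}$ for all $t$. From some time on, $\sigma(t+1)=-\sigma(t)$ exactly.*

*(b) If $g>2$ and $m_0\le|J_0|\le K_-(g)$, then for some $t\le3$ the state $\sigma(t)$ differs from $(-1)^t\sigma(0)$ on at least $cN$ sites. For $|J_0|=K_-(g)$, the overlaps at times $1,2,3$ are $-m_0$, $m_0$ and $(1-m_0)/2$, up to $o(1)$.*

*(c) If $g>2$, $|J_0|=K_-(g)$ and $m_0$ is sufficiently close to $1$, then $a(m_0)>0$ and $m(t)=(-1)^ta(m_0)+o(1)$ for all $t\ge4$.*

By (c), even a cycle that melts need not end in a paramagnetic state.

*Proof of (a).* Let $x=\delta/\sqrt\alpha$. Suppose first that $\omega Q(x)\le n_*/10$. Choose $x_1\le x$ with $\omega Q(x_1)=n_*/10$. As in Theorem 1(a), the trapping criterion applies with $K=m_0+\sqrt\alpha\,x_1$ and $n=n_*$.

Otherwise $x\sim\sqrt L$ and $\tau(1)$ is $+$aligned. Put $g'=2n_1\ell(n_1)/\sqrt\alpha$, so that $1/(11L)\le g'\le g+o(1)$. By (8) and (4), outside a set of density $O(\alpha L)$,

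$$
f_i(1)=m_0+(1-g')\sqrt\alpha\,z_i+o(g'\delta).
$$

Choose a small $\epsilon>0$ with $(1+\epsilon)(g-1)<1$. Discard a further set of density at most $\alpha^{1/2+c}$, so that the following hold:

- Sites with $\tau_i(1)=-1$ have negative drive.
- Sites with $\tau_i(1)=1$ have $-(1+\epsilon)x\le z_i\le x+O(\sqrt\alpha)$.

Every remaining drive is then at most

$$
m_0+\delta\big[\max\{1-g',\,(1+\epsilon)(g'-1)\}+o(g')\big]\le|J_0|-cg'\delta\le|J_0|-c\sqrt{\alpha/L}.
$$

The first step has therefore opened a gap below the flipping threshold. The trapping criterion applies from $\tau(1)$ with $n=\sqrt\alpha L^{-2}$.

In both cases the total number of flips is at most $(g/2+o(1))\sqrt{\alpha/L}\,N$. So $\tau$ is eventually constant, and (a) follows.

*Proof of (b).* If $x$ is bounded, Lemma 5(1) gives a positive density of flips in the first step. If $x\to\infty$, then $\tau(1)$ is $+$aligned with $g'\ge g-o(1)$, and (8) gives

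$$
v(1)=-(g'-1)\sqrt\alpha\,(w+o(1)).
$$

Lemma 5 now applies with sign $-$ and $b=x/(g'-1)\le(1-c)\sqrt L$. If $b$ is bounded, a positive density flips in the second step.

If $b\to\infty$, then $\tau(2)$ is $-$aligned of size at least $\alpha^{1/2-c}$. By (8), Lemma 5(1) applies at time 2 with sign $+$ and $b_0=0$. Up to $o(N)$ sites, $\tau(3)$ is therefore obtained from $\tau(0)$ by flipping the exposed sites with $z_i>0$, and $M(3)\to-(1-m_0)/2$.

These alternatives cover every subsequence, which gives a uniform $c$. For $|J_0|=K_-(g)$ the last alternative occurs.

*Proof of (c).* By (6), $v(3)=-(1+m_0)\varphi(0)w+o(1)$. Up to $o(N)$ sites, the fourth step sets $\tau_i=-1$ for $z_i<-b_2$ and $\tau_i=1$ for $z_i>b_1$. Hence $M(4)\to a(m_0)$ and $v(4)=s_4w+o(1)$, where

$$
s_4=(1+m_0)[\varphi(b_2)-\varphi(0)]+2\varphi(b_1).
$$

At $m_0=1$ we have $s_4\approx-0.070$, $a=0$ and $a'=\frac12-Q(b_2)-e^{-\pi/4}\approx-0.061$. For $m_0$ just below $1$, therefore, $a$ is small and positive and $-0.1<s_4<0$.

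Apart from $o(N)$ sites, the drives at time 4 are $\tau_i(a+s_4z_i)+o(1)$. They are below $1/2$, because $\tau_iz_i>0$ outside $[-b_2,b_1]$. Since $|J_0|>0.9$, all but $o(N)$ later flips require a field change of at least $0.4$, either since time 4 or since the previous flip of that site.

Fix any small $n>0$. If at most $nN$ flips occur between times 4 and $t$, Lemma 2 allows at most $o(N)+CNn\rho(n)^2\le nN$ up to time $t+1$. By induction there are never more than $nN$. As $n$ is arbitrary, (c) follows. ∎

### Both kinds of noise

At positive temperature the frozen-in fixed point has a finite lifetime. Let $t_*$ be the first time at which $|m(t)-m_0|\ge\bar n$, with the constant $\bar n(m_0)$ of Section 3.

**Theorem 3.** *Let $\lambda_1<1/e<\lambda_2$, $J_0\ge K_+(\lambda_1)$ and $0<T\le\sqrt\alpha/L^2$, with $J_0$ and $T$ independent of $N$. Then*

$$
2[J_0-K_+(\lambda_1)]\le T\ln t_*\le2[J_0-K_+(\lambda_2)].
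$$

The activation barrier is thus $2[J_0-K_+(1/e)]+o(\sqrt{\alpha/L})$.

Thermal flips occur in an irregular order, so we need to know that the avalanche cannot stall whatever the order.

**Lemma 7.** *Let $\chi=1$ and $1/e<\lambda''\le\lambda'$, and write $K'=K_+(\lambda')$, $K''=K_+(\lambda'')$. If a $K'$-admissible path from $\tau(0)$ has $n_t\le\bar n$, then at least $\alpha N$ sites have drive above $K''$ at time $t$.*

*Proof.* Write $n=n_t=un_*$, $\delta'=K'-m_0$ and $\delta''=K''-m_0$. It suffices to find a density $n+\alpha$ of exposed sites with $f_i>K''$, since at most $nN$ of them have flipped. For $u\ge1$, Lemma 3(1) and the smallness of $\bar n$ give

$$
M\ge m_0+1.9\,n. \tag{14}
$$

Three ranges of $n$ are immediate.

- If $u\le1/L$, Lemma 3(2), used with $n_*/L$ in place of $n$, gives a density $(\lambda''-o(1))n_*$.
- If $1/L\le u\le\sqrt L$, Lemma 6 gives a density at least $(e\lambda''-o(1))n$.
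- If $n\ge2\delta''/3$, then by (14) every exposed site with $\eta_i\cdot v\ge0$ qualifies. These have density at least $\omega/2-o(1)$ by (P4).

There remains the range $\sqrt L\,n_*\le n\le2\delta''/3$, where we do not control the direction of $v$.

We have $N^{-1}\tau\cdot W\tau=M^2+|v|^2-p/N$, and $W+\alpha I$ is positive semidefinite. So a step changes $M^2+|v|^2$ by at least $4N^{-1}\sum(d-\alpha)$, summed over its flips. Using (7) and $|M-M(0)|\le2n$, we obtain

$$
|v|^2-|v(0)|^2\ge4n(\delta'-n-3\alpha)\ge n\delta''.
$$

Put $D=v-v(0)$. The left side is at most $|D|^2+3\sqrt\alpha\,|D|$, so $|D|^2\ge cn\min(\delta'',nL)\ge cn\sqrt\alpha$. Since $\delta''-\delta'=O(\sqrt{\alpha/L})$, there is $c_1>0$ such that

$$
D\cdot v=\tfrac12\big(|v|^2-|v(0)|^2+|D|^2\big)\ge2n\,(\delta''-n+2c_1\sqrt\alpha).
$$

Let $h=\delta''-n+c_1\sqrt\alpha$, and let $y$ be the density of sites with $|\eta_i\cdot v|\ge h$. By (P2), $D\cdot v\le2nh+2\psi(y)|v|$ and $|v|\le C\sqrt\alpha L$. Hence $\psi(y)\ge cn/L$, which forces $y\ge n/L^2$. By (P4) and symmetry, the set $\mathcal A=\{\eta:\eta\cdot v\ge h\}$ has probability at least $cn/L^2$.

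We now lower the level slightly. Put $\mathcal B=\{\eta:\eta\cdot v\ge\delta''-n\}$ and $\theta=(\delta''-n)/h$, so that $1-\theta\asymp L^{-1/2}$. Let $\eta'$ be a copy of $\eta$ in which each sign is reversed independently with probability $(1-\theta)/2$.

Given $\eta$, the variable $X=\eta'\cdot v-\theta\,\eta\cdot v$ is a sum of independent centred terms, and $\mathsf EX^4\le7(\mathsf EX^2)^2/(1-\theta^2)$. Hölder's inequality gives

$$
\mathsf P(X\ge0)\ge\frac{(\mathsf EX^2)^2}{4\,\mathsf EX^4}\ge\frac{1-\theta^2}{28}.
$$

Combining this with the two-function hypercontractive inequality on the cube [15, Chapters 9–10],

$$
\frac{1-\theta^2}{28}\,\mathsf P(\mathcal A)\le\mathsf P(\eta\in\mathcal A,\ \eta'\in\mathcal B)\le[\mathsf P(\mathcal A)\mathsf P(\mathcal B)]^{1/(1+\theta)}.
$$

Therefore $\mathsf P(\mathcal B)\ge cL^{-1}\mathsf P(\mathcal A)^\theta\ge cnL^{-3}e^{c\sqrt L}\gg n$. By (P4), the exposed sites with $\eta_i\in\mathcal B$ have density much larger than $n$. By (14), they all have $f_i>K''$. ∎

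*Proof of Theorem 3.* Put $K_j=K_+(\lambda_j)$ and $t_j=e^{2\beta(J_0-K_j)}$ for $j=1,2$. Distinct fixed values of $\lambda$ give values of $K_+$ that differ by at least $c\sqrt{\alpha/L}$. By the assumption on $T$, such a difference multiplied by $\beta$ is at least $cL^{3/2}$.

Let $K=K_+(\lambda)$ with $\lambda>\lambda_j$. By (3), the contribution of one site and one step to the sum in (7) has conditional first and second moments at most $e^{-2\beta(J_0-K)}$. Up to time $t_j$, the conditional means add up to at most $Ne^{-cL^{3/2}}$, and the centred sum has variance $O(N)$. By Chebyshev's inequality, the path is $K$-admissible up to time $t_j$ with probability tending to one.

For $j=1$, choose $\lambda\in(\lambda_1,1/e)$. The trapping argument of Theorem 1(a) gives $n_t\le n_*$ up to time $t_1$. Hence $t_*>t_1$.

For $j=2$, choose $1/e<\lambda''<\lambda_2<\lambda'$. As long as $n_t\le\bar n$, Lemma 7 provides $\alpha N$ sites that flip independently, each with probability at least $\frac12e^{-2\beta(J_0-K'')}$. The number of steps does not depend on $N$, so with probability tending to one each such step has at least half of the corresponding mean number of flips. If this continued until time $t_2$, the number of flips would be at least

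$$
\tfrac18\alpha\,e^{2\beta(K''-K_2)}N>N,
$$

which is impossible. So there is a first time $t\le t_2$ with $n_t>\bar n$. Lemma 3(1), applied at time $t-1$, gives $M(t)\ge m_0+\bar n$. Hence $t_*\le t_2$. ∎

## 5. Summary and conclusions

Thermal noise and crosstalk act differently on frozen-in states. Thermal noise is renewed at every step. Crosstalk is quenched, so at zero temperature it can exhaust the neurons that it is able to flip. For a random initial state with $0<m_0<|J_0|$, $m_0<1$, and small enough load, both kinds of frozen-in state therefore survive for ever. In particular, period-two cycles with full spin flip and a macroscopic overlap occupy a region of positive area in the $(\alpha,J_0)$ plane at $T=0$.

For a small margin $\delta=|J_0|-m_0$, equation (1) puts the critical load at $\delta^2/[2\ln(1/\delta)]$ to leading order.

The thresholds take a simple form in terms of the initial response function, which is $G(1,0)\simeq2\omega\varphi(x)/\sqrt\alpha$ with $x=\delta/\sqrt\alpha$. The cycle melts at $G(1,0)=2$ and the fixed point at $x^2G(1,0)=1/e$. In the second case the response tends to zero with $\alpha$, and yet it drives the transition. A small response is thus not enough to justify setting $G=0$, as the signal-to-noise approximation does.

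The zero-temperature run of [3] with $m_0=0.4$, $J_0=0.6$ and $\alpha=0.005$ has $x^2G(1,0)\approx0.50$, on the melting side. The value $1/e$ is reached near $\alpha=0.0045$. This comparison is only indicative, since our results are asymptotic in $\ln(1/\alpha)$.

We have not determined the thresholds at finite load, or the final state of a melted cycle for general $m_0$. At positive temperature we have treated only the escape from fixed points, and only for $T\le\sqrt\alpha/L^2$.

## References

[1] Little W A 1974 *Math. Biosci.* **19** 101

[2] Fontanari J F and Köberle R 1988 *J. Phys. France* **49** 13

[3] Metz F L and Theumann W K 2008 Instability of frozen-in states in synchronous Hebbian neural networks, arXiv:0805.1839

[4] Wang L and Ross J 1990 *Proc. Natl Acad. Sci. USA* **87** 988

[5] Singh M P 2001 *Phys. Rev. E* **64** 051912

[6] Metz F L and Theumann W K 2009 Symmetric sequence processing in a recurrent neural network model with a synchronous dynamics, arXiv:0908.1547

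[7] Rocchi J, Saad D and Tantari D 2017 *J. Phys. A: Math. Theor.* **50** 465001

[8] Newman C M 1988 *Neural Networks* **1** 223

[9] Komlós J and Paturi R 1988 *Neural Networks* **1** 239

[10] Amari S and Maginu K 1988 *Neural Networks* **1** 63

[11] Sethna J P, Dahmen K, Kartha S, Krumhansl J A, Roberts B W and Shore J D 1993 *Phys. Rev. Lett.* **70** 3347

[12] Hsu D, Kakade S M and Zhang T 2012 *Electron. Commun. Probab.* **17** no 52

[13] Vershynin R 2018 *High-Dimensional Probability* (Cambridge: Cambridge University Press)

[14] Boucheron S, Bousquet O and Lugosi G 2005 *ESAIM Probab. Stat.* **9** 323

[15] O'Donnell R 2014 *Analysis of Boolean Functions* (Cambridge: Cambridge University Press)
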